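# A Short Proof of the Locality Theorem for Test-Time Training on Video Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) explain why Test-Time Training (TTT) on a video prefers a short window of frames, through a bound that trades bias against variance. Their proof replaces the window objective by a linear perturbation of the current loss, then applies a lemma about perturbed minimizers. We prove the bound in three one-line steps, with no surrogate objective, lemma or cited result. The key observation is that, where TTT converges, the average noise equals the average main task gradient. For a window of size $k$, the same steps lower the coefficient of the bias from $k^2$ to $(k-1)^2/4$, which is optimal. We also spell out two conditions on the noise that the original proof uses silently, and show that the bound is false without either one.

## 1 Introduction

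A model that keeps learning from a video has to decide how far back to look. Online TTT trains on the last $k$ frames with a self-supervised loss, then makes a prediction on the current frame. A longer window averages away more noise, but its older frames say less about the present.

The theorem of Wang et al. (2025) quantifies this tension. It bounds the expected excess loss on the current frame by

$$
\frac{1}{2\alpha}\left(k^2\beta^2\eta^2+\frac{\sigma^2}{k}\right), \tag{1}
$$

where $\alpha$ measures strong convexity, $\beta\eta$ bounds the change in gradient between adjacent frames, and $\sigma^2$ is the variance of the noise separating the gradients of the two tasks.

The original proof asks which function TTT is minimizing. We avoid that question by looking only at the point where TTT stops. There the self-supervised gradients sum to zero, so **the average noise is the average main task gradient**. As an average of gradients from recent frames, this vector is close to the current gradient. As an average of noise, it is small. Hence the current gradient is small, and so is the excess loss. Appendix A gives this argument in full and relies only on the definitions and assumptions of Section 4.

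## 2 Related Work

### 2.1 Test-Time Training

Sun et al. (2020) introduced TTT with self-supervision, and showed that a small step helps when the gradients of the two tasks are aligned. Wang et al. (2025) carry this assumption over to streams and obtain (1). We know of no other proof of their theorem. From theirs we keep the plan of controlling the excess loss by the second moment of a gradient error.

### 2.2 Learning under Drift and Bias

Window selection is a classical problem in learning under drift. Huang and Wang (2023) choose the window adaptively and prove regret bounds that are optimal up to logarithmic factors. For isotropic linear regression, Demidovich and Richtárik (2026) compute the exact worst-case risk of a uniform window. Their formula contains the same coefficients $(k-1)^2/4$ and $1/k$ as ours. These are the familiar squared lag and variance of a moving average, and we do not claim them as new.

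Ajalloeian and Stich (2020) obtain an error floor of a similar shape for stochastic gradient descent with biased gradients. They draw fresh noise at every step and assume Lipschitz gradients in the parameters. Neither is assumed here.

The bound on excess loss by a squared gradient is the Polyak–Łojasiewicz inequality (Polyak, 1963; Karimi et al., 2016). We derive it by completing a square, as in Boyd and Vandenberghe (2004, Section 9.1.2).

## 3 Background: The Original Proof

This section is for comparison only. Write $\ell_m^i$ and $\ell_s^i$ for the main task and self-supervised losses on frame $i$, and $\delta_i=\nabla\ell_m^i-\nabla\ell_s^i$. The proof of Wang et al. has four stages.

1. A lemma shows that minimizing $f(\theta)+v^\top\theta$ in place of an $\alpha$-strongly convex $f$ costs at most $\|v\|^2/(2\alpha)$. It rests on a cited inequality.
2. A nested telescoping sum expresses the window gradient through $\nabla\ell_m^t$ and the two vectors
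$$
A=\sum_{i=t-k+1}^{t}\ \sum_{j=i}^{t-1}\left(\nabla\ell_m^{j}-\nabla\ell_m^{j+1}\right),\qquad B=\sum_{i=t-k+1}^{t}\delta_i .
$$
3. Gradient descent is argued to reach the minimizer of $\ell_m^t$ plus a linear term built from $A+B$, so that the lemma applies.
4. The second moment of $A+B$ is bounded, using
$$
\mathbb E\|B\|^2\le k\sigma^2,\qquad \mathbb E\langle A,B\rangle=0. \tag{2}
$$

Our proof needs no perturbation lemma, nested sum or surrogate objective. Removing the surrogate also removes a restriction: stage 3 treats $A$ and $B$ as constant in $\theta$, which we do not need.

## 4 Analysis on Locality

**Notations.** Fix a timestep $t$ and the window $W=\{t-k+1,\dots,t\}$. For frame $x_i$ with label $y_i$, let

$$
\ell_m^i(\theta)=\ell_m(x_i,y_i;\theta),\qquad \ell_s^i(\theta)=\ell_s(x_i;\theta).
$$

Gradients are taken in $\theta$, and norms are Euclidean.

**Problem statement.** Let $\theta^*$ be the local minimizer of $\ell_m^t$, and let $U$ be the neighborhood of $\theta^*$ in which the analysis takes place. TTT follows the average self-supervised gradient over $W$ until it converges to a point $\tilde\theta\in U$, so that

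$$
\frac1k\sum_{i\in W}\nabla\ell_s^i(\tilde\theta)=0. \tag{3}
$$

How much worse is $\tilde\theta$ than $\theta^*$ on the current frame?

**Theorem 1.** *For every timestep $t$ and window size $k$,*

$$
\mathbb E\left[\ell_m^t(\tilde\theta)-\ell_m^t(\theta^*)\right]
\le\frac1{2\alpha}\left(\frac{(k-1)^2}{4}\beta^2\eta^2+\frac{\sigma^2}{k}\right)
\le\frac1{2\alpha}\left(k^2\beta^2\eta^2+\frac{\sigma^2}{k}\right),
$$

*provided that:*

1. *On $U$, the main task loss is $\alpha$-strongly convex in $\theta$ and $\beta$-smooth in $x$. That is, for $\theta,\theta'\in U$ and $i\in W$,*
$$
\ell_m^t(\theta')\ge\ell_m^t(\theta)+\langle\nabla\ell_m^t(\theta),\theta'-\theta\rangle+\frac\alpha2\|\theta'-\theta\|^2,
$$
$$
\|\nabla\ell_m^t(\theta)-\nabla\ell_m^i(\theta)\|\le\beta\|x_t-x_i\|.
$$
2. *Adjacent frames satisfy $\|x_{i+1}-x_i\|\le\eta$.*
3. *At $\tilde\theta$, we have $\nabla\ell_m^i=\nabla\ell_s^i+\delta_i$ for $i\in W$, where $\delta_i$ is uncorrelated noise with $\mathbb E\delta_i=0$ and $\mathbb E\|\delta_i\|^2=\sigma^2$. With $\bar\delta=\frac1k\sum_{i\in W}\delta_i$, "uncorrelated" means*
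$$
\text{(a)}\quad \mathbb E\langle\delta_i,\delta_j\rangle=0\ \text{ for } i\ne j,
\qquad
\text{(b)}\quad \mathbb E\langle\nabla\ell_s^t(\tilde\theta),\bar\delta\rangle=0.
$$

Appendix A proves the theorem.

**Remark on assumptions.** These are the three assumptions of Wang et al., each written in the sense in which their proof uses it. Conditions (a) and (b) are not printed in their statement, but enter their proof through (2). Condition (a) is what gives $\mathbb E\|B\|^2=k\sigma^2$. Given (a), condition (b) is *equivalent* to $\mathbb E\langle A,B\rangle=0$. Indeed, at $\tilde\theta$ we have $B=k\bar\delta$ and, by (3), $A=k\big(\bar\delta-\delta_t-\nabla\ell_s^t(\tilde\theta)\big)$. Since (a) gives $\mathbb E\langle\bar\delta-\delta_t,\bar\delta\rangle=0$,

$$
\mathbb E\langle A,B\rangle=-k^2\,\mathbb E\langle\nabla\ell_s^t(\tilde\theta),\bar\delta\rangle .
$$

Our proof also works with (2) itself in place of (a) and (b), so it covers every case that the original covers. Neither condition can simply be omitted: Appendix B shows that (1) would then be false.

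**Bias-variance trade-off.** The first bound in Theorem 1 is attained for every $k,\alpha,\beta,\eta,\sigma$ (Appendix B), so it is the exact worst case. For $\beta\eta>0$, its minimizer over real $k\ge1$ solves

$$
k^2(k-1)=\frac{2\sigma^2}{\beta^2\eta^2}.
$$

This agrees with the cube-root scaling of Wang et al., and is the equation that Demidovich and Richtárik (2026) find for regression.

## 5 Discussion

We close with three comments on condition (b).

**Fixed drift.** The original proof handles $A$ as a nonrandom vector. In that case $\mathbb E\langle A,B\rangle=0$ because the noise has mean zero, so (b) follows from the rest of Assumption 3.

**Random labels.** One can instead take the frames, the self-supervised loss and the optimizer to be fixed, with the noise coming from the labels. TTT never sees the labels, so $\nabla\ell_s^t(\tilde\theta)$ is nonrandom, and (b) again follows from mean zero. Here $A$ can be random and can depend on $\theta$. The original argument does not apply as written, but Theorem 1 does.

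**Drift that responds to the noise.** Without (b), only a constant is lost. Inequalities (4) and (6) below do not use (b). By (4), condition (a), the triangle inequality in $L^2$ and Cauchy–Schwarz,

$$
\mathbb E\|\nabla\ell_m^t(\tilde\theta)\|^2\le\left(\frac{k\beta\eta}{2}+\frac{\sigma}{\sqrt k}\right)^2\le\frac54\left(k^2\beta^2\eta^2+\frac{\sigma^2}{k}\right).
$$

By (6), the bound (1) then holds with an extra factor of $5/4$.

## Appendix A. Proof of Theorem 1

Let $g=\nabla\ell_m^t(\tilde\theta)$. Averaging Assumption 3 and using (3) gives $\bar\delta=\frac1k\sum_{i\in W}\nabla\ell_m^i(\tilde\theta)$. So, by Assumptions 1 and 2,

$$
\|g-\bar\delta\|\le\frac1k\sum_{i\in W}(t-i)\beta\eta=\frac{k-1}{2}\beta\eta. \tag{4}
$$

In particular, $g$ has a finite second moment. Since $g=\nabla\ell_s^t(\tilde\theta)+\delta_t$ and the noise is uncorrelated, $\mathbb E\langle g,\bar\delta\rangle=\mathbb E\|\bar\delta\|^2=\sigma^2/k$. Expanding the square gives

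$$
\mathbb E\|g-\bar\delta\|^2=\mathbb E\|g\|^2-\frac{\sigma^2}{k}. \tag{5}
$$

With $u=\tilde\theta-\theta^*$, strong convexity and $\|g-\alpha u\|^2\ge0$ give

$$
\ell_m^t(\tilde\theta)-\ell_m^t(\theta^*)\le\langle g,u\rangle-\frac\alpha2\|u\|^2\le\frac{\|g\|^2}{2\alpha}. \tag{6}
$$

Take expectations in (6), then substitute (5) and (4). $\blacksquare$

If (2) is assumed in place of (a) and (b), it reads $\mathbb E\langle g,\bar\delta\rangle=\mathbb E\|\bar\delta\|^2\le\sigma^2/k$. Then (5) holds with $\ge$, which is the direction used.

## Appendix B. Examples

These examples are not needed for the proof. In each, frames and parameters are scalars, $U=\mathbb R$, each $\delta_i$ is uniform on $\{-\sigma,\sigma\}$, and $\ell_s^i(\theta)=\ell_m^i(\theta)-\delta_i\theta$.

**Theorem 1 is attained.** Take $x_i=i\eta$ and $\ell_m^i(\theta)=\frac\alpha2\theta^2-\beta x_i\theta$, with independent $\delta_i$. Assumptions 1, 2 and 3(a) hold. Equation (3) gives $g=\bar\delta-\frac{k-1}{2}\beta\eta$, so $\mathbb E[(g-\delta_t)\bar\delta]=0$, which is (b). The excess loss of this quadratic is exactly $g^2/(2\alpha)$, and its expectation equals the first bound in Theorem 1.

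**Condition (a) cannot be dropped.** In the same example, take $\eta=0$ and $\sigma>0$, and let all the $\delta_i$ be equal. Then $\nabla\ell_s^t(\tilde\theta)=0$, so (b) holds. The excess loss is $\sigma^2/(2\alpha)$, which exceeds (1) for every $k\ge2$.

**Condition (b) cannot be dropped.** Let $h$ be the Huber function, equal to $\theta^2/2$ for $|\theta|\le1$ and to $|\theta|-\frac12$ otherwise. Take $k=t=2$, $x_1=0$, $x_2=1$ and

$$
\ell_m^i(\theta)=\tfrac12\theta^2+x_i\,h(\theta),
$$

with independent $\delta_1,\delta_2$ and $\sigma=10$. Since $h$ is convex and $|h'|\le1$, every assumption except (b) holds with $\alpha=\beta=\eta=1$, and $\theta^*=0$.

Equation (3) reads $\tilde\theta+\frac12h'(\tilde\theta)=\bar\delta$. With probability $\frac12$ we have $\bar\delta=0$ and $\tilde\theta=0$. Otherwise $|\bar\delta|=10$ and $|\tilde\theta|=9.5$. The expected excess loss is therefore

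$$
\tfrac12\left(\tfrac12\cdot9.5^2+9\right)=27.0625,
$$

while (1) equals $\frac12(4+50)=27$.
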